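\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\algo}{\textsc{Matcha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\avgx}{\overline{\mathbf{x}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\lap}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{\algo{} Revisited: A Short Convergence Proof\\ via an Invariant Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
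\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Wang, Sahu, Yang,
Joshi and Kar for \algo, a decentralized stochastic gradient descent (SGD) method
that communicates over random matchings. The main work in such a proof is to bound
the disagreement among workers. We measure it with a root-mean-square seminorm. One
triangle inequality and a one-line induction then show that it never exceeds an
explicit radius, and the usual descent inequality finishes the argument. No
recursion is unrolled, no auxiliary weight is tuned to the spectral gap, and no
gradient term has to be absorbed. Under the original assumptions, we obtain the
original bound with smaller constants, together with a bound for a wider range of
learning rates.
\end{abstract}

\section{Introduction}
In decentralized SGD, workers alternate between taking local gradient steps and
averaging with their neighbors. Wang, Sahu, Yang, Joshi and Kar \cite{matcha}
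introduced \algo, which lowers the cost of averaging by activating a random set of
matchings in each round. Their main theorem \cite[Theorem~2]{matcha} bounds the
average squared gradient norm of a smooth non-convex objective. The network enters
through one number $\rho$, which can be made smaller than $1$ under any positive
communication budget.

\medskip\noindent\textbf{The Disagreement Bound in Decentralized SGD.}
Proofs of such theorems combine a short descent inequality for the averaged model
with a longer estimate of the disagreement among local models. In \cite{matcha}, as
in Lian et al.\ \cite{lian}, the disagreement is expanded over all past gradients.
One then bounds products of mixing matrices and a double sum of cross terms, and
solves two self-referential inequalities.

The simplest route we know to a bound of the same order for random mixing is that of
Koloskova et al.\ \cite{koloskova}. Even when specialized to i.i.d.\ matrices, it
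has four stages besides the descent inequality: (i) split squared norms by Young's
inequality, with a weight tuned to the spectral gap; (ii) bound the local gradients
by the global gradient, which thereby enters the disagreement recursion; (iii)
unroll that recursion and sum it over time; (iv) absorb the resulting gradient sum
into the descent inequality. The recent analysis of Takezawa et al.\ \cite{takezawa}
uses a more involved recursion to obtain, for a fixed mixing matrix, a finer noise
term that depends on the whole spectrum. We do not pursue that refinement.

\medskip\noindent\textbf{Main Contributions.}
\begin{enumerate}
\item \textbf{One Induction in Place of Four Stages.}
We show by a triangle inequality that the root-mean-square disagreement $r_k$ obeys
\[
r_{k+1}^2\le\big(qr_k+(1-q)a\big)^2+(1-q^2)b^2 ,
\]
where $q<1$, and the constants $a$ and $b$ account for heterogeneity and noise. If
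$r_k\le a+b$, the right side is at most $a^2+2qab+b^2\le(a+b)^2$. So $r_k\le a+b$ at
all times. This replaces stages (i)--(iv).

\item \textbf{The Full Theorem, with Its Constants.}
The argument yields the bound of \cite{matcha} without its factor $1/(1-2D)$, which
came from the self-referential inequalities. The restriction that the network places
on the learning rate is relaxed by a factor of four.

\item \textbf{A Direct Proof that $\rho<1$.}
The theorem also asserts that $\rho<1$ for every budget. We derive this from one
matrix inequality, so that no result of \cite{matcha} is assumed.
\end{enumerate}

\noindent\textbf{Connection to Earlier Techniques.}
The ingredients have precedents. Vlaski and Sayed \cite{vlaski} and Le Bars et al.\
\cite{lebars} already use the fact that a gradient common to all workers creates no
disagreement, which gives bounds that are uniform in time. These are the closest
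arguments to ours. They split powers of norms with a tuned weight and treat noise
and heterogeneity together. The noise variance is then multiplied by
$(1-\rho)^{-2}$, whereas the theorem of \cite{matcha} requires $(1-\rho)^{-1}$.
Larsson and Michelusi \cite{larsson} use an invariant root-mean-square radius around
the fixed point of a noisy contraction, for strongly convex objectives. We apply
that device to the distance from consensus, where convexity is not needed. The
expansion factor $1+\eta L$ of a gradient step is familiar from stability analysis
\cite{hardt}, and the mean-square contraction of random averaging from gossip
algorithms \cite{boyd}. The descent step is the standard one for SGD \cite{ghadimi}
with a bias \cite{ajalloeian}. Our contribution is the short combination of these
ideas that proves the theorem at full strength.

\section{Problem Formulation and Preliminaries}
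There are $m\ge2$ workers, placed at the vertices of a connected simple graph
$\mathcal G$. Worker $i$ holds a function $F_i:\mathbb R^d\to\mathbb R$. The
objective is $F=\frac1m\sum_{i=1}^mF_i$, and it is bounded below by $F_{\inf}$.

\medskip\noindent\textbf{Decentralized SGD.}
Let $\X^{(k)}$ and $\G^{(k)}$ be the $d\times m$ matrices whose $i$-th columns are
the model $\x_i^{(k)}$ and the stochastic gradient $g_i^{(k)}$ of worker $i$. With
learning rate $\eta>0$, the update is
\begin{equation}\label{eq:update}
\X^{(k+1)}=\big(\X^{(k)}-\eta\G^{(k)}\big)\W^{(k)} .
\end{equation}
The mixing matrices $\W^{(k)}$ are i.i.d., symmetric and square integrable, and
$\W^{(k)}\one=\one$. Their entries may be negative. Put $\J=\one\one^\top/m$. Since
$\W^{(k)}\J=\J\W^{(k)}=\J$, the \emph{spectral norm} of \cite{matcha} can be written
in two ways:
\begin{equation}\label{eq:rho}
\rho:=\big\|\E[\W^{(k)\top}\W^{(k)}]-\J\big\|_2=\big\|\E[(\W^{(k)}-\J)^2]\big\|_2 .
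\end{equation}

\noindent\textbf{Sampling Model.}
Let $\mathcal F^{(k)}$ be the history before the draws of iteration $k$; it
determines $\X^{(k)}$. Given $\mathcal F^{(k)}$, the workers draw their mini-batches
independently. The matrix $\W^{(k)}$ is independent of
$(\mathcal F^{(k)},\G^{(k)})$. Both conventions are implicit in \cite{matcha} and
are used in the proof given there.

\medskip\noindent\textbf{Preliminaries from Graph Theory.}
The Laplacian of a graph is the sum of
$(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ over its edges $\{i,j\}$.
It is positive semidefinite and annihilates $\one$. We list eigenvalues in
increasing order and write $\lap$ for the Laplacian of $\mathcal G$. Connectivity
gives $\lambda_2(\lap)>0$.

\section{\algo: The Matching Decomposition Sampling Strategy}
We recall the construction of \cite{matcha} for a communication budget $C_b>0$.

\medskip\noindent\textbf{Step 1: Matchings.}
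Partition the edges of $\mathcal G$ into $M$ matchings, with Laplacians
$\lap_1,\dots,\lap_M$. Then $\sum_j\lap_j=\lap$. Also $\lap_j^2=2\lap_j$, because
the edges of a matching are disjoint.

\medskip\noindent\textbf{Step 2: Activation Probabilities.}
Choose $p\in[0,1]^M$ to maximize $\lambda_2(\sum_jp_j\lap_j)$ subject to
$\sum_jp_j\le C_bM$. Write $\overline\lap=\sum_jp_j\lap_j$ and
$\widetilde\lap=\sum_jp_j(1-p_j)\lap_j$.

\medskip\noindent\textbf{Step 3: Random Topologies.}
Draw independent variables $\mathsf B_j^{(k)}\sim\mathrm{Bernoulli}(p_j)$. For a
weight $\alpha$, set
\[
\lap^{(k)}=\sum_{j=1}^M\mathsf B_j^{(k)}\lap_j,\qquad \W^{(k)}=\I-\alpha\lap^{(k)} .
\]

\section{Choosing the Mixing Weight}
The following statement contains \cite[Theorem~1]{matcha}. Its proof is in
Appendix~\ref{app:rho}.

\begin{thm}\label{thm:rho}
Let $C_b>0$, $c=\min\{C_b,1\}$ and $\Lambda=\lambda_m(\lap)$. For every
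$\alpha\in(0,2/\Lambda)$, the mixing matrices of \algo{} satisfy
\begin{equation}\label{eq:gap}
\rho\le1-\alpha(2-\alpha\Lambda)\,c\,\lambda_2(\lap)<1 .
\end{equation}
A weight $\alpha$ that minimizes $\rho$ is obtained from the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{t,\alpha,\beta}\ t\quad\text{subject to}\quad\alpha^2\le\beta,\quad
\I-\J-2\alpha\overline\lap+\beta\big(\overline\lap^2+2\widetilde\lap\big)\preceq t\I .
\end{equation}
\end{thm}

\section{Error Convergence Analysis}
Let $\avgx^{(k)}=\X^{(k)}\one/m$ be the averaged model. The assumptions are those of
\cite{matcha}, imposed for all $i$, $k$ and $\x$.

\begin{assump}\label{a:lip}
$F_i$ is differentiable and $\nabla F_i$ is $L$-Lipschitz.
\end{assump}
\begin{assump}\label{a:mean}
$\E[g_i^{(k)}\mid\mathcal F^{(k)}]=\nabla F_i(\x_i^{(k)})$.
\end{assump}
\begin{assump}\label{a:var}
$\E[\|g_i^{(k)}-\nabla F_i(\x_i^{(k)})\|^2\mid\mathcal F^{(k)}]\le\sigma^2$.
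\end{assump}
\begin{assump}\label{a:het}
$\frac1m\sum_{i=1}^m\|\nabla F_i(\x)-\nabla F(\x)\|^2\le\zeta^2$.
\end{assump}

The main theorem is proved in Appendix~\ref{app:main}.

\begin{thm}[\textbf{Non-asymptotic Convergence}]\label{thm:main}
Let Assumptions \ref{a:lip}--\ref{a:het} hold, let every worker start at the point
$\avgx^{(1)}$, and put $\Delta=F(\avgx^{(1)})-F_{\inf}$. If $\eta L\le1$ and
$q:=\sqrt\rho\,(1+\eta L)<1$, then for every $K\ge1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=1}^K\E\|\nabla F(\avgx^{(k)})\|^2
\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}
+\eta^2L^2\rho\left(\frac{\zeta}{1-q}+\frac{\sigma}{\sqrt{1-q^2}}\right)^2 .
\end{equation}
In particular, if $\eta L\le\min\{1,(\sqrt{\rho^{-1}}-1)/4\}$, read as $\eta L\le1$
when $\rho=0$, then
\begin{equation}\label{eq:original}
\frac1K\sum_{k=1}^K\E\|\nabla F(\avgx^{(k)})\|^2
\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}
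+\frac{2\eta^2L^2\rho}{1-\sqrt\rho}
\left(\frac{\sigma^2}{1+\sqrt\rho}+\frac{3\zeta^2}{1-\sqrt\rho}\right).
\end{equation}
For \algo{} with $\alpha$ as in Theorem~\ref{thm:rho}, we have $\rho<1$ for every
$C_b>0$.
\end{thm}

\noindent\textbf{Consistency with Previous Results.}
Theorem~2 of \cite{matcha} is \eqref{eq:original}, under the same hypotheses, with
the right side multiplied by $1/(1-2D)$, where $D=6\eta^2L^2\rho/(1-\sqrt\rho)^2$.
The learning-rate condition gives $0\le D\le3/8<1/2$. The factor is therefore at
least $1$, and that theorem follows.

\medskip\noindent\textbf{Dependence on Communication Budget $C_b$.}
Taking $\alpha=1/\Lambda$ in \eqref{eq:gap} shows that the optimal weight has
$1-\rho\ge\gamma:=\min\{C_b,1\}\,\lambda_2(\lap)/\lambda_m(\lap)$. Since
$1-\sqrt\rho\ge(1-\rho)/2$, the last term of \eqref{eq:original} is then at most
$\eta^2L^2(2\sigma^2/\gamma+24\zeta^2/\gamma^2)$.

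\begin{corollary}[\textbf{Linear Speedup}]\label{cor}
If $\eta=\sqrt{m/K}$ and the hypotheses of \eqref{eq:original} hold, then
\[
\frac1K\sum_{k=1}^K\E\|\nabla F(\avgx^{(k)})\|^2
\le\frac{2\Delta+L\sigma^2}{\sqrt{mK}}+\mathcal O\Big(\frac mK\Big),
\]
where the hidden constant depends only on $L,\sigma,\zeta$ and $\rho$.
\end{corollary}

\begin{rem}
The proof in \cite{matcha} bounds $\sum_i\|\nabla F_i(\x_i)-\nabla F(\x_i)\|^2$ by
$m\zeta^2$ at $m$ different points, although Assumption~\ref{a:het} concerns a
common point. This slip is easy to repair. It does not arise here, as we use the
assumption only at $\avgx^{(k)}$.
\end{rem}

\section{Concluding Remarks}
A round of decentralized SGD acts on the root-mean-square disagreement in three
ways. The gradient step multiplies it by at most $1+\eta L$ and adds at most
$\eta\zeta$. The noise adds at most $\eta^2\sigma^2$ to its square. Mixing
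multiplies it by at most $\sqrt\rho$. When $\sqrt\rho\,(1+\eta L)<1$, these
operations preserve a ball of radius $\mathcal O(\eta)$. The averaged model
therefore runs SGD with a bias that is uniformly small in mean square, and the
convergence theorem for \algo{} follows.

\appendix

\section{Proof of Theorem~\ref{thm:rho}}\label{app:rho}
The choice $p_j\equiv c$ is feasible in Step~2, so
$\lambda_2(\overline\lap)\ge c\lambda_2(\lap)$, that is,
$\overline\lap\succeq c\lambda_2(\lap)(\I-\J)$. From
$0\preceq\lap^{(k)}\preceq\lap\preceq\Lambda\I$ we get
$(\lap^{(k)})^2\preceq\Lambda\lap^{(k)}$. Hence, for $0<\alpha<2/\Lambda$,
\begin{align*}
0\preceq\E[(\W^{(k)}-\J)^2]
&=\I-\J-2\alpha\overline\lap+\alpha^2\,\E[(\lap^{(k)})^2]\\
&\preceq\I-\J-\alpha(2-\alpha\Lambda)\overline\lap
\preceq\big(1-\alpha(2-\alpha\Lambda)c\lambda_2(\lap)\big)(\I-\J).
\end{align*}
By \eqref{eq:rho}, this proves \eqref{eq:gap}.

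For the program, independence and $\lap_j^2=2\lap_j$ give
$\overline\lap^2+2\widetilde\lap=\E[(\lap^{(k)})^2]\succeq0$. So lowering $\beta$ to
$\alpha^2$ preserves feasibility in \eqref{eq:sdp}. At $\beta=\alpha^2$ the matrix
constraint says exactly that $\rho\le t$, by the equality above, which holds for all
real $\alpha$. Thus \eqref{eq:sdp} minimizes $\rho$ over $\alpha$. The minimum is
attained because $\rho$ is continuous in $\alpha$ and, as $\E[(\lap^{(k)})^2]\ne0$,
tends to infinity with $|\alpha|$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\subsection{Preliminaries}
For a random $d\times m$ matrix $\Z$, define its size and its \emph{spread} by
\[
\rms{\Z}=\Big(\tfrac1m\E\|\Z\|_{\mathrm F}^2\Big)^{1/2},\qquad
S(\Z)=\rms{\Z(\I-\J)} .
\]
Multiplication by $\I-\J$ subtracts the mean column and is an orthogonal projection.
So $S$ is a seminorm and $S(\Z)\le\rms{\Z}$. The disagreement is $r_k=S(\X^{(k)})$.

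Fix an iteration $k$ and drop the superscript. Write $\G=\U+\V+\N$, where the $i$-th
columns of $\U$, $\V$ and $\N$ are
\[
\nabla F_i(\avgx),\qquad\nabla F_i(\x_i)-\nabla F_i(\avgx),\qquad g_i-\nabla F_i(\x_i).
\]
Assumptions \ref{a:het}, \ref{a:lip} and \ref{a:var} give, in that order,
\begin{equation}\label{eq:three}
S(\U)\le\zeta,\qquad\rms{\V}\le Lr_k,\qquad\rms{\N}\le\sigma .
\end{equation}
The history $\mathcal F^{(k)}$ determines $\X,\U,\V$, and
$\E[\N\mid\mathcal F^{(k)}]=0$ by Assumption~\ref{a:mean}. Cross terms between $\N$
and these three matrices therefore have mean zero. All expectations below are
finite: the gradients grow at most linearly, so the iterates are square integrable
by induction.

\subsection{The Invariant Radius}
\begin{lem}\label{lem:radius}
If $r_1=0$ and $q=\sqrt\rho\,(1+\eta L)<1$, then $r_k\le a+b$ for all $k$, where
\[
a=\frac{\sqrt\rho\,\eta\zeta}{1-q},\qquad b=\frac{\sqrt\rho\,\eta\sigma}{\sqrt{1-q^2}} .
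\]
\end{lem}
\begin{proof}
We have $\X^{(k+1)}(\I-\J)=(\X-\eta\G)(\I-\J)(\W-\J)$. Each row $y$ of
$(\X-\eta\G)(\I-\J)$ is independent of $\W$, so
$\E\|y(\W-\J)\|^2\le\rho\,\E\|y\|^2$ by \eqref{eq:rho}. This gives the first line
below. The second holds because the cross term has mean zero, and the third is the
triangle inequality with \eqref{eq:three}:
\begin{align*}
r_{k+1}^2&\le\rho\,S(\X-\eta\G)^2\\
&=\rho\,S(\X-\eta\U-\eta\V)^2+\rho\eta^2S(\N)^2\\
&\le\rho\,(r_k+\eta\zeta+\eta Lr_k)^2+\rho\eta^2\sigma^2
=\big(qr_k+(1-q)a\big)^2+(1-q^2)b^2 .
\end{align*}
If $r_k\le a+b$, then
$r_{k+1}^2\le(a+qb)^2+(1-q^2)b^2=a^2+2qab+b^2\le(a+b)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $u,v,n$ be the mean columns of $\U,\V,\N$. Then $u=\nabla F(\avgx^{(k)})$, and
multiplying \eqref{eq:update} by $\one/m$ gives
$\avgx^{(k+1)}=\avgx^{(k)}-\eta(u+v+n)$. The columns of $\N$ are conditionally
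independent and centered, so $\E\|n\|^2\le\sigma^2/m$. Jensen's inequality,
\eqref{eq:three} and Lemma~\ref{lem:radius} give
$\E\|v\|^2\le\rms{\V}^2\le L^2(a+b)^2$. Since $F$ is $L$-smooth and $\eta L\le1$,
\begin{align*}
\frac2\eta\,\E\big[F(\avgx^{(k+1)})-F(\avgx^{(k)})\big]
&\le-2\,\E\langle u,u+v\rangle+\eta L\,\E\|u+v\|^2+\eta L\,\E\|n\|^2\\
&\le-\E\|u\|^2+\E\|v\|^2+\eta L\,\E\|n\|^2\\
&\le-\E\|\nabla F(\avgx^{(k)})\|^2+L^2(a+b)^2+\frac{\eta L\sigma^2}{m} .
\end{align*}
Averaging over $k=1,\dots,K$ and using $F\ge F_{\inf}$ proves \eqref{eq:main}.

It remains to put the constants in the form \eqref{eq:original}. The learning-rate
condition there gives $\sqrt\rho\le q\le\sqrt\rho+\frac14(1-\sqrt\rho)<1$. Hence
$1-q\ge\frac34(1-\sqrt\rho)$ and $1-q^2\ge\frac34(1-\rho)$, and so
\[
(a+b)^2=3a^2+\tfrac32b^2-\tfrac12(2a-b)^2
\le\frac{16}{3}\cdot\frac{\eta^2\rho\,\zeta^2}{(1-\sqrt\rho)^2}
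+\frac{2\eta^2\rho\,\sigma^2}{1-\rho} .
\]
As $16/3\le6$, this yields \eqref{eq:original}. The assertion $\rho<1$ is
Theorem~\ref{thm:rho}. Substituting $\eta=\sqrt{m/K}$ in \eqref{eq:original} gives
Corollary~\ref{cor}. \qed

\end{document}
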